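# Sharp limits of the idealized Gaussian process regression for stochastic simulators

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

To study Sobol indices of a stochastic simulator, Le Gratiet replaced the kriging predictor, built from $T$ runs at $n$ random points, by an idealized predictor whose error is Gaussian. He justified this at a single input point, for $T$ fixed and $n\to\infty$, although $n\le T$ in practice. We determine how far the justification extends to the whole error process when $T$ and $n$ grow together.

We assume that the function is drawn from the prior and that the kernel is bounded. We also assume that the largest idealized kriging variance, multiplied by a logarithm, is negligible compared with the noise variance of one observation. We then compute three total variation distances up to $o(1)$: to the idealized error given the design, to the idealized error after averaging over the design, and from the averaged law to the nearest centred Gaussian law. The last one is a lower bound for every centred Gaussian idealization, and an explicit corrected idealization attains it.

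Under these assumptions, for the tensorised Matérn-$\nu$ kernel and uniform inputs on the $d$-dimensional cube, the averaged idealization is valid if and only if $n\gg T^{3/(4\nu+2)}(\log T)^{3(d-1)/2}$. Some centred Gaussian law is valid if and only if $n\gg T^{3/(4\nu+2)}(\log T)^{(d-1)/2}$.

**Keywords:** Gaussian process regression, stochastic simulators, random design, total variation, lower bound, sensitivity analysis.

## 2 Introduction

The Sobol indices [2] of a costly code are usually estimated on a surrogate model, so their accuracy depends on the error of the surrogate [3]. Le Gratiet [1] considered a kriging surrogate for a stochastic simulator, with a budget of $T$ runs divided equally among $n$ random points. His central limit theorem concerns an idealized predictor, in which each Mercer coefficient of the function is observed with independent noise. The only link with the true predictor is Proposition 1 of [1], which rests on [4]. It compares the two predictors at one point, for a fixed budget and $n\to\infty$.

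This leaves two questions open. How many distinct points are needed for the idealized error process to describe the true one when the budget grows? Could another idealization work with fewer points?

Three lines of earlier work are close to these questions.

- **Learning curves.** Sollich [5] and Malzahn and Opper [6] proposed self-consistent approximations of the mean squared error. Rigorous approximations of this kind are available for the risk of kernel ridge regression [7]. They concern scalar quantities rather than the law of the error.
- **Equivalence with white noise.** Random design regression is asymptotically equivalent to white noise for smooth enough functions [8], [9], and equivalence can fail at critical smoothness [10]. The construction of Reiß [9] works conditionally on the design, on a block of $D=o(\sqrt n)$ low frequencies.
- **Conditionally Gaussian vectors.** Celli and Peccati [11] bound their total variation distance to a Gaussian law. The constants depend on the dimension, and the bound is small only if the random covariance is close to its limit in Hilbert–Schmidt norm.

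Our main result answers both questions, with exact constants, for every bounded kernel under condition (H) of Section 4. Its first assertion is conditional on the design. This is the elementary part, and it recovers the scale $n\approx D^2$ of [9], where $D$ is the effective dimension.

The other two assertions concern the law averaged over the design. For Matérn kernels their transitions take place near $n\approx D^{3/2}$, where the conditional laws are already asymptotically singular with respect to the idealized one. The exponent $3/2$ is familiar for likelihood ratio statistics in growing dimension [12]. To our knowledge, the exact distances for the whole process and the lower bound over all centred Gaussian laws are new.

The main step of the proof is to compute the gradient of the averaged density by removing one design point. Gaussian isoperimetry then turns this into an expansion of the likelihood. The theorem is applied to the tensorised Matérn kernels of [1] and to an additive kernel with many inputs.

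## 3 Gaussian process regression and its idealizations

### 3.1 Regression with replicated observations

Let $\mu$ be a probability measure on $Q\subset\mathbb R^d$. Let $f$ be a centred Gaussian process with a bounded nonzero kernel $k$. As in [1], we assume that the Mercer expansion

$$k(x,y)=\sum_p\lambda_p\phi_p(x)\phi_p(y),\qquad \lambda_p>0,$$

holds on $Q\times Q$, with $(\phi_p)$ orthonormal in $L^2_\mu$.

The design $\mathbf X=(X_1,\dots,X_n)$ is an independent sample from $\mu$. Averaging $T/n$ runs at each point gives

$$z_i=f(X_i)+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,\tau^2),\qquad \tau^2=n\sigma_\varepsilon^2/T .$$

The process, the design and the noises are independent. The kriging predictor is $\hat z_{T,n}=\mathbb E[f\mid \mathbf X,z_1,\dots,z_n]$.

We denote by $G_{\mathbf X}$ the law on $L^2_\mu$ of the error $f-\hat z_{T,n}$ given the design. Its unconditional law is $P=\mathbb E\,G_{\mathbf X}$, which is a mixture of Gaussian laws.

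### 3.2 Idealized regression

The idealized predictor of [1] is

$$\hat z_T=\sum_p w_p(f_p+\varepsilon_p^*)\phi_p,\qquad w_p=\frac{\lambda_p}{\lambda_p+\sigma_\varepsilon^2/T}.$$

Here $f_p=\int f\phi_p\,d\mu$, and the $\varepsilon^*_p$ are independent $\mathcal N(0,\sigma_\varepsilon^2/T)$ noises. The law $G_T$ of $f-\hat z_T$ is centred Gaussian with covariance $(\sigma_\varepsilon^2/T)h_T$, where

$$h_T(x,y)=\sum_pw_p\phi_p(x)\phi_p(y).$$

We write $g_T(x)=h_T(x,x)$ and $\mathrm{IMSE}_T=\mathbb E\|f-\hat z_T\|^2_{L^2_\mu}$, and we set

$$D_T=\int g_T\,d\mu=\frac{T\,\mathrm{IMSE}_T}{\sigma_\varepsilon^2},\qquad \epsilon=\frac1n\sup_x g_T(x).$$

The number $D_T$ is the effective dimension. The number $\epsilon$ is the largest idealized kriging variance divided by $\tau^2$.

### 3.3 A corrected idealization

Put $\varphi(x)=(\sqrt{\lambda_p}\,\phi_p(x)/\tau)_p\in\ell^2$. For a finite measure $\xi$ on $Q$, define

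$$c_\xi(x,y)=\Big\langle\varphi(x),\Big(I+\int\varphi\otimes\varphi\,d\xi\Big)^{-1}\varphi(y)\Big\rangle .$$

By the Woodbury identity, $G_{\mathbf X}$ has covariance $\tau^2c_\xi$ with $\xi=\sum_i\delta_{X_i}$. The law $G_T$ has covariance $\tau^2c_\omega$ with $\omega=n\mu$, and $c_\omega=h_T/n$.

The corrected idealization gives less weight to the regions where the prediction is poor. It is defined by a self-consistent equation of the type introduced in [5], [6].

**Proposition 1.** *If $\epsilon<1$, there is a function $s_*$ with $0\le s_*\le\epsilon/(1-\epsilon)$ such that*

$$s_*(x)=c_{\xi_*}(x,x),\qquad d\xi_*=\frac{d\omega}{1+s_*}.\tag{1}$$

*Proof.* Start from $s_0=0$. Let $d\xi_j=d\omega/(1+s_j)$ and $s_{j+1}(x)=c_{\xi_j}(x,x)$. Since $c_\xi(x,x)$ decreases when $\xi$ increases, the sequence $(s_j)$ is nondecreasing. If $s_j\le\epsilon/(1-\epsilon)$, then $\xi_j\ge(1-\epsilon)\omega$, so that

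$$s_{j+1}(x)\le \frac{c_\omega(x,x)}{1-\epsilon}\le\frac{\epsilon}{1-\epsilon}.$$

The limit satisfies (1) by dominated convergence. ∎

We take this limit as $s_*$, and let $G_*$ be the centred Gaussian law with covariance $\tau^2c_{\xi_*}$. If $g_t$ is a constant function for every budget $t$, then $s_*$ is constant. In that case $G_*=G_{T_*}$, where the reduced budget $T_*=T/(1+s_*)$ satisfies

$$\frac{\sigma_\varepsilon^2}{T_*}=\frac{\sigma_\varepsilon^2}{T}+\frac{\mathrm{IMSE}_{T_*}}{n}.\tag{2}$$

## 4 Distance between the true and the idealized errors

### 4.1 The quantities involved

We compare errors rather than predictors. For a kernel of infinite rank, the conditional law of $\hat z_{T,n}$ is carried by a space of dimension at most $n$, so it is always singular with respect to the law of $\hat z_T$.

Let $d_{TV}(P,G)=\sup_A|P(A)-G(A)|$. With $\Phi$ the standard normal distribution function, put

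$$\Psi(v)=2\Phi(\sqrt v/2)-1,\qquad v\in[0,\infty].$$

This is the distance between $\mathcal N(0,1)$ and $\mathcal N(\sqrt v,1)$. It increases continuously from $0$ to $1$. The result involves three integrals of the idealized covariance:

$$U_T=\frac12\int g_T^2\,d\mu,\qquad V_T=\frac12\iint g_T(x)h_T(x,y)^2g_T(y)\,d\mu\,d\mu,\qquad W_T=\frac38\iint h_T^4\,d\mu\,d\mu .$$

We consider a sequence of problems, along which $n$, $T$, $\sigma_\varepsilon$, $d$, $\mu$ and $k$ may all vary. We assume that

$$n\to\infty\quad\text{and}\quad\epsilon\log\Gamma\to0,\qquad\text{where }\Gamma=n+\frac{T}{\sigma_\varepsilon^2}\sup_xk(x,x).\tag{H}$$

### 4.2 Theorem on the validity of the idealizations

**Theorem 1.** *In the model of Section 3, assume (H).*

*(i) Given the design,*

$$d_{TV}(G_{\mathbf X},G_T)-\Psi(U_T/n)\to0\quad\text{in probability.}$$

*(ii) After averaging over the design,*

$$d_{TV}(P,G_T)=\Psi\Big(\frac{V_T+W_T}{n^2}\Big)+o(1).$$

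*(iii) With the infimum taken over all centred Gaussian laws on $L^2_\mu$,*

$$\inf_G d_{TV}(P,G)=\Psi\Big(\frac{W_T}{n^2}\Big)+o(1)=d_{TV}(P,G_*)+o(1).$$

When only $n$ varies, (H) holds automatically and $U_T/n\to0$. Assertion (i) then extends the pointwise comparison of errors in [1] to total variation for the whole process.

The three conditions of validity are nested, because $W_T\le\frac34V_T$ and $V_T/n^2\le\epsilon\,U_T/n$. The term $V_T$ arises because the idealized covariance is too small, and the correction (1) removes it. The term $W_T$ is an excess kurtosis caused by the random design, and no centred Gaussian law can reproduce it.

The proof is given in Appendix A.

## 5 Examples of critical design sizes

### 5.1 Critical sizes for $d$-tensorised Matérn-$\nu$ kernels

Let $\mu$ be uniform on $(0,1)^d$, and let $k$ be a product of one-dimensional Matérn kernels of regularity $\nu>0$. The kernel and $\sigma_\varepsilon$ are fixed, and $T\to\infty$. Put $N=T^{1/(2\nu+1)}$.

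**Proposition 2.** *In this setting,*

$$\sup g_T\asymp D_T\asymp N(\log T)^{d-1},\qquad U_T\asymp D_T^2,\qquad V_T\asymp D_T^3,\qquad W_T\asymp N^3(\log T)^{d-1}.$$

Thus (H) holds when $N(\log T)^d\ll n\le T$. In this range, each distance of Theorem 1 tends to $0$ if and only if $n/n_c\to\infty$, and it tends to $1$ if and only if $n/n_c\to0$. The critical sizes $n_c$ are as follows.

| Approximation | Critical size $n_c$ |
|---|---|
| $G_{\mathbf X}$ by $G_T$ | $T^{2/(2\nu+1)}(\log T)^{2(d-1)}$ |
| $P$ by $G_T$ | $T^{3/(4\nu+2)}(\log T)^{3(d-1)/2}$ |
| $P$ by the best centred Gaussian law | $T^{3/(4\nu+2)}(\log T)^{(d-1)/2}$ |

Consider the case without replication, $n=T$. The conditional idealization is then valid exactly when $\nu>1/2$, and the averaged one exactly when $\nu>1/4$. For $\nu<1/4$, the law $P$ is asymptotically singular with respect to every centred Gaussian law.

*Proof of Proposition 2.* We begin in dimension one. The reproducing kernel Hilbert space is $H^s(0,1)$, with $s=\nu+1/2$ and an equivalent norm [18]. Hence $\lambda_p\asymp p^{-2s}$, by the approximation numbers of the embedding into $L^2$ [19].

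A function $u$ in the span of the first $p$ eigenfunctions therefore satisfies $\|u\|_{H^s}\le Cp^s\|u\|_2$. Fix $0<\eta<\min(1,\nu)$. The Sobolev interpolation inequalities give

$$\|u\|_\infty\le Cp^{1/2}\|u\|_2,\qquad |u(x)-u(y)|\le Cp^{1/2}(p|x-y|)^\eta\|u\|_2.\tag{3}$$

Let $\pi_a(x,y)=\sum_{2^a\le p<2^{a+1}}\phi_p(x)\phi_p(y)$. Then $\|\pi_a\|_2=2^{a/2}$, and (3) gives $\|\pi_a\|_\infty\le C2^a$. For $a_1\le a_2\le a_3\le a_4$, we bound two factors uniformly and apply the Cauchy–Schwarz inequality to the other two:

$$\iint\prod_{i=1}^4\pi_{a_i}\le C2^{a_1+a_2+(a_3+a_4)/2}\le C\,2^{\frac34\sum_ia_i}\,2^{-(a_4-a_1)/4}.\tag{4}$$

The function $\pi_a(x,x)$ has mean $2^a$ and is at most $C2^a$. It therefore exceeds $2^{a-1}$ on a set whose measure is bounded below. For $x$ in this set, (3) applied to $\pi_a(x,\cdot)$ shows that $\pi_a(x,y)\ge2^{a-2}$ when $|x-y|\le c2^{-a}$. Consequently

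$$\iint\pi_a^4\ge c\,2^{3a}.\tag{5}$$

In dimension $d$, group the eigenfunctions into products of dyadic blocks, indexed by $j\in\mathbb N^d$. On block $j$,

$$w_p\asymp u_j:=\min\{1,(N2^{-|j|})^{2\nu+1}\},\qquad |j|=j_1+\dots+j_d.$$

Both $\sum_j u_j2^{|j|}$ and $\sum_j u_j^22^{|j|}$ are of order $N(\log T)^{d-1}$. This gives the orders of $\sup g_T$, $D_T$ and $U_T$. It also gives $\sum_p w_p^2\asymp D_T$ and $V_T\le CD_T^3$.

For the lower bound on $V_T$, put $q=\sum_p w_p^2\phi_p^2$. Since $q\le g_T$, we have $\int g_Tq\ge(\int q)^2$, and hence

$$\int g_T\,q\,d\mu\asymp D_T^2.\tag{6}$$

Keeping only the diagonal terms in the expansion of $V_T$ gives

$$2V_T\ge\sum_pw_p^2\Big(\int g_T\phi_p^2\Big)^2\ge\frac{(\int g_Tq)^2}{\sum_pw_p^2}\ge cD_T^3 .$$

Finally,

$$\iint h_T^4=\sum_{p_1,\dots,p_4} w_{p_1}\cdots w_{p_4}\Big(\int\phi_{p_1}\cdots\phi_{p_4}\Big)^2$$

is monotone in the weights. Up to constants, we may therefore replace $w_p$ by $u_j$. The integral becomes a sum of nonnegative terms indexed by four blocks, and each term factorises over the coordinates.

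By (5), the terms with four equal blocks sum to at least $c\sum_j y_j^4$, where $y_j=u_j2^{3|j|/4}$. For the upper bound, apply (4) in each coordinate and bound each product of four $y$'s by the mean of their fourth powers. The remaining factors are summable over the other three blocks, so the total is at most $C\sum_j y_j^4$. Since $\sum_j y_j^4\asymp N^3(\log T)^{d-1}$, the proof is complete. ∎

The last computation parallels the classical one for Dirichlet kernels of hyperbolic crosses [20].

The second critical size can already be seen on the $L^2_\mu$ norm of the error. This is the quantity through which [1] and [3] control the error on a Sobol index.

**Proposition 3.** *In the same setting, suppose that $N(\log T)^d\ll n\le T$. Fix $0<\alpha<1$, and let $r_T$ be the $(1-\alpha)$-quantile of $\|f-\hat z_T\|_{L^2_\mu}$. Then $\mathbb P(\|f-\hat z_{T,n}\|_{L^2_\mu}\le r_T)$ tends to $1-\alpha$ if and only if $n\gg D_T^{3/2}$. It tends to $0$ if $n\ll D_T^{3/2}$.*

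The proof is given in Appendix B.

### 5.2 Critical sizes for an additive kernel with many inputs

The correction can save more than logarithms. Let $\mu$ be uniform on $(0,1)^d$ with $d\to\infty$, let $T=n$, and keep $\sigma_\varepsilon$ fixed. Take

$$k(x,y)=2\sum_{j=1}^d\cos2\pi(x_j-y_j).$$

Then $h_T=k/(1+\sigma_\varepsilon^2/T)$, $\iint k^2=2d$ and $\iint k^4=12d^2-6d$. Hence

$$U_T\sim2d^2,\qquad V_T\sim4d^3,\qquad W_T\sim\tfrac92d^2 .$$

Condition (H) holds when $n\gg d\log d$. In this range, the conditional idealization is valid if and only if $n\gg d^2$, and the averaged one if and only if $n\gg d^{3/2}$. The averaged idealization with the reduced budget (2) is valid throughout the range.

## 6 Illustration in closed form

Let $Q$ consist of $D$ disjoint open intervals of equal mass. Let $k(x,y)=1$ when $x$ and $y$ lie in the same interval, and $k(x,y)=0$ otherwise. Take $T=n\sim aD^{3/2}$, with $a$ and $\sigma_\varepsilon$ fixed and $D\to\infty$.

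Condition (H) holds, and $U_T\sim D^2/2$, $V_T\sim D^3/2$, $W_T\sim3D^3/8$. The three distances tend to $1$, $\Psi(7/(8a^2))$ and $\Psi(3/(8a^2))$. The table gives these limits, rounded to two decimals.

| $a$ | $d_{TV}(G_{\mathbf X},G_T)$ | $d_{TV}(P,G_T)$ | $\inf_Gd_{TV}(P,G)$ |
|---|---|---|---|
| $1/4$ | 1 | 0.94 | 0.78 |
| $1$ | 1 | 0.36 | 0.24 |
| $4$ | 1 | 0.09 | 0.06 |

## 7 Conclusion

Under (H), three integrals of the idealized covariance determine when the idealization of [1] describes the true kriging error. Averaging over the design enlarges its range of validity. The correction (1) can enlarge it further, and it is asymptotically optimal among centred Gaussian laws.

The results have two limitations. First, the lower bounds concern the error process and its norm, and a single Sobol index may be estimated correctly with fewer points. Second, (H) involves a supremum over $Q$. When $n\le T$, it excludes the Gaussian kernel with Gaussian inputs and fixed noise level used in the numerical example of [1].

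## A Proof of Theorem 1

We divide all errors by $\tau$. Integrals over $Q$, and the norms $\|\cdot\|_2$ and $\|\cdot\|_4$, now refer to the measure $\omega=n\mu$. The symbol $\|\cdot\|$ denotes the norm of a vector or the operator norm, and $C$ denotes absolute constants. We may assume that $\epsilon\le1/8$.

### A.1 Change of coordinates and Gaussian tools

Define $\psi(x)=(I+\int\varphi\otimes\varphi\,d\xi_*)^{-1/2}\varphi(x)$, and

$$\Lambda=\int\psi\otimes\psi\,d\omega,\qquad\Lambda_*=\int\psi\otimes\psi\,d\xi_*,\qquad B_\xi=\int\psi\otimes\psi\,d\xi-\Lambda_*,\qquad R_\xi=(I+B_\xi)^{-1}.$$

Then $c_\xi(x,y)=\langle\psi(x),R_\xi\psi(y)\rangle$ and $\|R_\xi\|\le\Gamma$. In particular $c_*:=c_{\xi_*}$ equals $\langle\psi(x),\psi(y)\rangle$. Proposition 1 gives

$$\|\psi(x)\|^2=s_*(x)\le2\epsilon,\qquad\|\Lambda_*\|\le1,\qquad\|\Lambda\|\le2,\qquad0\preceq B_\omega\preceq2\epsilon I,\qquad\operatorname{tr}\Lambda\le2\epsilon n.$$

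It follows that

$$\sup|c_\xi|\le2\epsilon\|R_\xi\|,\qquad\sup_x\int c_\xi(x,\cdot)^2\le4\epsilon\|R_\xi\|^2.\tag{7}$$

By the Schur test, for $u\in L^2(\omega)$,

$$\iint|u(x)u(y)\,c_\xi(x,y)\,c_{\xi'}(x,y)|\le4\epsilon\|R_\xi\|\|R_{\xi'}\|\,\|u\|_2^2.\tag{8}$$

For a tensor $b$ of order $j$, let $(A_jb)(x)=\langle\psi(x)^{\otimes j},b\rangle$. We identify tensors of order two with Hilbert–Schmidt operators. The operator $A_jA_j^*$ on $L^2(\omega)$ has kernel $c_*^j$. The bound on $\Lambda$, (7) and the Schur test therefore give

$$\|A_j\|^2\le C\epsilon^{j-1},\qquad j=1,2,3.\tag{9}$$

Put $\mathbf t=\int\psi^{\otimes4}$ and $M=\|\mathbf t\|^2=\iint c_*^4$. For every bounded operator $R$,

$$\iint\langle\psi(x),R\psi(y)\rangle^4=\langle\mathbf t,R^{\otimes4}\mathbf t\rangle\le\|R\|^4M.\tag{10}$$

The constants of the theorem satisfy

$$\frac12\int s_*^2\sim\frac{U_T}{n},\qquad\frac12\|B_\omega\|_{HS}^2\sim\frac{V_T}{n^2},\qquad\frac38M\sim\frac{W_T}{n^2}.\tag{11}$$

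Indeed $R_\omega=I+O(\epsilon)$, so $s(x):=c_\omega(x,x)$ equals $(1+O(\epsilon))s_*(x)$. This proves the first relation, and the identity in (10) proves the third. For the second, note that $B_\omega=A_2^*(s_*/(1+s_*))$ and that the kernel $c_*^2$ is nonnegative. Hence $\|B_\omega\|_{HS}\sim\|A_2^*s\|_{HS}$, whereas $2V_T/n^2=\langle A_2^*s,R_\omega^{\otimes2}A_2^*s\rangle$.

Choose a basis of $\ell^2$ that diagonalises $\Lambda$. The coordinates $\psi_p$ are then nonzero and orthogonal in $L^2(\omega)$. We identify an error $e=\sum_pz_p\psi_p$ with its sequence of coefficients $z$. The law with covariance $c_\xi$ becomes $\mathcal N(0,R_\xi)$, and $G_*$ becomes the standard Gaussian measure $\gamma$.

We use three classical facts.

**(G1) Gaussian dichotomy** [17]. A centred Gaussian law is either singular with respect to $\gamma$, or equal to $\mathcal N(0,(I+B)^{-1})$ with $B$ Hilbert–Schmidt. In the second case, let $(\kappa_p)$ be the eigenvalues of $B$. In an eigenbasis, the log-density and the Hellinger affinity with $\gamma$ are

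$$L=\frac12\sum_p\big[\log(1+\kappa_p)-\kappa_pz_p^2\big],\qquad\prod_p\frac{(1+\kappa_p)^{1/4}}{(1+\kappa_p/2)^{1/2}}.$$

These formulas have two consequences for a sequence of such laws.

- If the distance to $\gamma$ stays away from $1$, then $\|B\|_{HS}$ and $\|(I+B)^{-1}\|$ are bounded. Thus $L$ is bounded in $L^2(\gamma)$, and $e^L$ is uniformly integrable.
- If $\|B\|\to0$ and $\frac12\|B\|_{HS}^2\to v\in[0,\infty]$, the distance to $\gamma$ tends to $\Psi(v)$. For finite $v$, Lindeberg's theorem gives $L\Rightarrow\mathcal N(-v/2,v)$ under $\gamma$.

**(G2) Mehler's formula** [15]. Let $(Z_1,Z_2)$ be a centred Gaussian pair with correlation $\theta$. If the Hermite expansions of $u_1$ and $u_2$ contain no term of degree less than $j$, then

$$|\mathbb E\,u_1(Z_1)u_2(Z_2)|\le|\theta|^j\big(\mathbb Eu_1(Z_1)^2\;\mathbb Eu_2(Z_2)^2\big)^{1/2}.$$

**(G3) Gaussian isoperimetry** [14]. Let $\mathcal I=\Phi'\circ\Phi^{-1}$. For $u$ in the Sobolev space $W^{1,1}(\gamma)$,

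$$\int_{\mathbb R}\mathcal I(\gamma(u>t))\,dt\le\mathbb E_\gamma\|\nabla u\| .$$

Since $\mathcal I(a)\ge c\min(a,1-a)$, this gives $\mathbb E_\gamma|u-\operatorname{med}u|\le C\,\mathbb E_\gamma\|\nabla u\|$. For a probability density $\rho$ it also gives

$$\mathbb E_\gamma(\rho-K)_+\le\mathbb E_\gamma\|\nabla\rho\|\,\sup_{a\le1/K}\frac a{\mathcal I(a)}.$$

The supremum tends to $0$ as $K\to\infty$. Hence densities for which $\mathbb E_\gamma\|\nabla\rho\|$ is bounded are uniformly integrable.

### A.2 Fluctuations due to the design

A hat refers to the full design, and a check to the design without $X_1$. Thus $\hat B$, $\hat R$, $\hat c$ and $\hat s(x)=\hat c(x,x)$ correspond to $\xi=\sum_{i\ge1}\delta_{X_i}$. Similarly $\check B$, $\check R$, $\check c$ and $\check s$ correspond to $\xi=\sum_{i\ge2}\delta_{X_i}$. Put

$$Y_i=\psi(X_i)\otimes\psi(X_i)-\Lambda/n,\qquad Y=\sum_iY_i=\hat B-B_\omega .$$

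**Lemma 1.** *Assume (H).*

*(a) For fixed $t>0$ and $a>0$, each of $\|Y\|$, $\|\hat B\|$ and $\|\check B\|$ exceeds $t$ with probability $O(\Gamma^{-a})$. Moreover $\mathbb E\|\hat R-I\|^a+\mathbb E\|\check R-I\|^a\to0$.*

*(b) We have $\|\mathbb E\hat R-I\|_{HS}^2=o(1+M)$ and $\mathbb E\|\check s-s_*\|_2^2=O(1+M)$.*

*(c) We have $\mathbb E\|\hat s-s_*+A_2Y\|_2^2=o(1+M)$.*

*Proof.* (a) We use the Bernstein inequality with intrinsic dimension [13, Theorem 7.7.1]. For independent centred symmetric matrices with $\|Y_i\|\le\ell$ and $\sum_i\mathbb EY_i^2\preceq\Sigma$, it gives

$$\mathbb P(\|Y\|\ge t)\le\frac{8\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{t^2/2}{\|\Sigma\|+\ell t/3}\Big)\qquad\text{for }t\ge\|\Sigma\|^{1/2}+\ell/3 .$$

It extends to our trace-class operators through their finite sections. Take $\ell=2\epsilon$ and $\Sigma=2\epsilon(\Lambda+u\otimes u)$, where $u$ is any unit vector. For fixed $t\le1$, the probability is eventually at most $8(n+1)e^{-t^2/(14\epsilon)}$, which is $O(\Gamma^{-a})$ by (H).

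Both $\hat B$ and $\check B$ are within $4\epsilon$ of $Y$. The statement on moments follows because $\|R_\xi\|\le\Gamma$.

(b) The Sherman–Morrison formula gives

$$\hat R\psi(X_1)=\frac{\check R\psi(X_1)}{1+\check s(X_1)},\qquad\check s(x)-\hat s(x)=\frac{\check c(x,X_1)^2}{1+\check s(X_1)},\qquad\|\hat R-\check R\|_{HS}\le2\epsilon\|\check R\|^2.\tag{12}$$

By the Efron–Stein inequality, (10) and (a),

$$\int\operatorname{var}\hat s(x)\le n\,\mathbb E\|\hat s-\check s\|_2^2\le\mathbb E\iint\check c^{\,4}\le CM.$$

Let $b=\|\mathbb E\hat R-I\|_{HS}$, which is finite. Since $\mathbb E\hat s-s_*=A_2(\mathbb E\hat R-I)$, the last display and (9) give

$$\big(\mathbb E\|\check s-s_*\|_2^2\big)^{1/2}\le C\sqrt M+C\sqrt\epsilon\,b.\tag{13}$$

Now take expectations in $\hat R-I=-\hat R\hat B$. By exchangeability, (12) and (1),

$$\mathbb E\hat R-I=\mathbb E(\hat R-\check R)\Lambda_*+\mathbb E\Big[\check R\,A_2^*\Big(\frac1{1+s_*}-\frac1{1+\check s}\Big)\Big].$$

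With (9), (12), (13) and (a), this yields

$$b\le C\epsilon+C\sqrt\epsilon\,(\sqrt M+\sqrt\epsilon\,b).$$

Hence $b\le C(\epsilon+\sqrt{\epsilon M})$ for small $\epsilon$. Substituting in (13) completes the proof of (b).

(c) The mean of $\hat s-s_*+A_2Y$ has norm at most $C\sqrt\epsilon\,b$. By Efron–Stein and (12), its integrated variance is at most

$$\mathbb E\iint\Big(c_*(x,y)^2-\frac{\check c(x,y)^2}{1+\check s(y)}\Big)^2 .$$

By (10) we have $\|\check c-c_*\|_4^4\le\|\check R-I\|^4M$, and by (7) we have $\check s\le2\epsilon\|\check R\|$. Part (a) then shows that the display is $o(M)$. ∎

We also need an elementary variance bound. Let $Z_1,\dots,Z_n$ be independent, identically distributed, centred vectors of a Hilbert space, with $\|Z_i\|\le\ell$. If $\mathcal C$ is the covariance operator of their sum, then

$$\operatorname{var}\Big\|\sum_iZ_i\Big\|^2=n\operatorname{var}\|Z_1\|^2+2n(n-1)\,\mathbb E\langle Z_1,Z_2\rangle^2\le(\ell^2+2\|\mathcal C\|)\operatorname{tr}\mathcal C.\tag{14}$$

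*Proof of assertion (i).* Apply (14) to the $Y_i$, with the Hilbert–Schmidt norm. Here $\ell\le4\epsilon$ and $\mathcal C\preceq A_2^*A_2$. Moreover

$$\operatorname{tr}\mathcal C=\int s_*^2-\|\Lambda\|_{HS}^2/n=\int s_*^2+O(\epsilon).$$

By (9) and (11), it follows that $\frac12\|Y\|_{HS}^2=U_T/n+o_{\mathbb P}(1+U_T/n)$.

In coordinates where $G_T$ is standard, $G_{\mathbf X}$ has precision operator $I+R_\omega^{1/2}YR_\omega^{1/2}$. We have $R_\omega=I+O(\epsilon)$, and $\|Y\|\to0$ in probability. Assertion (i) follows from (G1). ∎

It suffices to prove (ii) and (iii) along subsequences. By (11), we may assume that

$$\tfrac38M\to v\in[0,\infty],\qquad\tfrac12\|B_\omega\|_{HS}^2\to v'\in[0,\infty].$$

### A.3 The case $v<\infty$

Let $\rho=dP/d\gamma$, and let $I_j$ denote the multiple Wiener integral of order $j$. Define

$$F=\frac18\int\big(e^4-6s_*e^2+3s_*^2\big)=\frac18I_4(\mathbf t).$$

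Then $\mathbb E_\gamma F^2=\frac38M$, and the gradient of $F$ with respect to $z$ is

$$\nabla F=\frac12\int\psi\,(e^3-3s_*e).$$

#### A.3.1 The gradient of the density

**Lemma 2.** *We have $\mathbb E_\gamma\|\nabla\rho-\rho\nabla F\|\to0$ and $\mathbb E_\gamma\|\nabla\rho\|=O(1)$.*

*Proof.* Let $\hat\rho$ and $\check\rho$ be the densities of $\mathcal N(0,\hat R)$ and $\mathcal N(0,\check R)$ with respect to $\gamma$. For each problem, $\hat\rho$ belongs to $W^{1,1}(\gamma)$, with a norm bounded uniformly in the design. Its gradient is

$$\nabla\hat\rho=-\hat\rho\,\hat Bz=\hat\rho\,\Big(\Lambda_*z-\sum_i\psi(X_i)e(X_i)\Big).$$

Adding one point multiplies the density by an explicit factor:

$$\hat\rho=\check\rho\,w(X_1),\qquad w(x)=\sqrt{1+\check s(x)}\,\exp\big(-e(x)^2/2\big).$$

Put $\bar w=n^{-1}\int w$. We average over the design, replace $\sum_i$ by $n$ times its first term by exchangeability, and integrate out $X_1$. This gives $\rho=\mathbb E[\check\rho\,\bar w]$ and

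$$\nabla\rho-\rho\nabla F=\mathbb E\big[\check\rho\,(\Theta_1+\Theta_2)\big],$$

where

$$\Theta_1=(\bar w-1)(\Lambda_*z-\nabla F),\qquad\Theta_2=\Lambda_*z-\nabla F-\int\psi\,e\,w .$$

Let $\check{\mathbb E}$ denote integration in $z$ under $\mathcal N(0,\check R)$, with $X_2,\dots,X_n$ fixed. It suffices to prove that

$$\mathbb E\,\check{\mathbb E}\big(\|\Theta_1\|+\|\Theta_2\|\big)\to0,\qquad\mathbb E\,\check{\mathbb E}\big(\bar w\|\nabla F\|\big)=O(1).\tag{15}$$

The inner expectations are always bounded by a fixed power of $\Gamma$. By Lemma 1(a), we may therefore restrict to the event $\|\check B\|\le1/2$. On this event, $\|\check R\|\le2$, $\check s\le4\epsilon$ and $\bar w\le2$.

*The term $\nabla F$.* Write $e^3-3s_*e=(e^3-3\check se)+3(\check s-s_*)e$. By (G2), Hölder's inequality, (10) and (8),

$$\check{\mathbb E}\|\nabla F\|^2\le C\iint|c_*||\check c|^3+C\epsilon\|\check s-s_*\|_2^2\le CM+C\epsilon\|\check s-s_*\|_2^2.\tag{16}$$

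By Lemma 1(b), the right side has bounded mean. This proves the second part of (15).

*The term $\Theta_1$.* The variable $w(x)-1$ is an even function of $e(x)$. Under $\check{\mathbb E}$ it is centred, with second moment at most $C\check s(x)^2$. By (G2) with $j=2$ and by (7),

$$\check{\mathbb E}(\bar w-1)^2\le\frac C{n^2}\iint\check c^{\,2}\le\frac{C\epsilon}n .$$

Also $\check{\mathbb E}\|\Lambda_*z\|^2\le2\operatorname{tr}\Lambda_*\le4\epsilon n$. The Cauchy–Schwarz inequality and (16) now give $\mathbb E\check{\mathbb E}\|\Theta_1\|\to0$.

*The term $\Theta_2$.* For $0\le s\le1$, define

$$\chi_s(t)=\frac t{1+s}-t\sqrt{1+s}\,e^{-t^2/2}-\frac12(t^3-3st).$$

Taylor's formula gives $|\chi_s(t)|\le C|t|(s+t^2)^2$. Under $\mathcal N(0,s)$, the second moment of $\chi_s$ is therefore at most $Cs^5$.

The function $\chi_s$ is odd. It is also orthogonal to $t$, because $t^2\sqrt{1+s}\,e^{-t^2/2}$ has mean $s/(1+s)$ under $\mathcal N(0,s)$. Its Hermite expansion thus contains no term of degree less than three.

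Since $\Lambda_*z=\int\psi\,e/(1+s_*)$, we have

$$\Theta_2=\int\psi\,\chi_{\check s}(e)+\int\psi\,u\,e,\qquad u=\frac1{1+s_*}-\frac1{1+\check s}+\frac32(s_*-\check s).$$

Note that $|u|\le3|\check s-s_*|$. Apply (G2) with $j=3$ to the first integral, and (8) to the second. This gives

$$\check{\mathbb E}\|\Theta_2\|^2\le C\epsilon^2\iint|c_*||\check c|^3+C\epsilon\|u\|_2^2\le C\epsilon^2M+C\epsilon\|\check s-s_*\|_2^2 .$$

By Lemma 1(b), the mean of the right side tends to zero. This completes the proof of (15). ∎

#### A.3.2 The limit law of $F$

**Lemma 3.** *Let $L=a+I_2(b)$, where the number $a$ and the norm $\|b\|_{HS}$ are bounded along the sequence. Suppose that $L\Rightarrow L_\infty$ under $\gamma$. Then $(F,L)\Rightarrow(F_\infty,L_\infty)$, where $F_\infty\sim\mathcal N(0,v)$ is independent of $L_\infty$.*

*Proof.* We follow the characteristic function argument of Nualart and Ortiz-Latorre [16].

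Let $j\in\{1,2,3\}$. As an operator from tensors of order $j$ to tensors of order $4-j$, the tensor $\mathbf t$ equals $A_{4-j}^*A_j$. By (9), this operator has norm at most $C\epsilon$. Hence every contraction of order $1$, $2$ or $3$ of $\mathbf t$ with a tensor of bounded norm tends to zero. The product formula for multiple integrals [15] then gives

$$\tfrac14\|\nabla F\|^2\to v,\qquad\langle\nabla F,\nabla L\rangle\to0\qquad\text{in }L^2(\gamma).$$

Fix $t'$ and let $\beta(t)=\mathbb E_\gamma\exp(itF+it'L)$. Since $F$ belongs to the fourth chaos, integration by parts gives

$$\beta'(t)=-\tfrac14\mathbb E_\gamma\Big[\big(t\|\nabla F\|^2+t'\langle\nabla F,\nabla L\rangle\big)\exp(itF+it'L)\Big]=-vt\,\beta(t)+o(1),$$

locally uniformly in $t$. Therefore $\beta(t)=e^{-vt^2/2}\beta(0)+o(1)$, which is the claim. ∎

#### A.3.3 Expansion of the likelihood

**Lemma 4.** *The densities $\rho$ are uniformly integrable, and $\log\rho-F\to-v/2$ in $\gamma$-probability.*

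*Proof.* Uniform integrability follows from Lemma 2 and (G3).

Choose $K\to\infty$ so slowly that $e^K\,\mathbb E_\gamma\|\nabla\rho-\rho\nabla F\|\to0$. Put

$$F_K=\max(F,-K),\qquad y=\rho\exp(-F_K),\qquad u=\frac y{1+y}.$$

The variable $u$ is a Lipschitz function of $(\rho,F_K)$, and the chain rule gives

$$\nabla u=\frac{\exp(-F_K)\,(\nabla\rho-\rho\nabla F)+y\,\mathbf 1_{\{F\le-K\}}\nabla F}{(1+y)^2}.$$

Consequently

$$\mathbb E_\gamma\|\nabla u\|\le e^K\,\mathbb E_\gamma\|\nabla\rho-\rho\nabla F\|+\mathbb E_\gamma\big[\mathbf 1_{\{F\le-K\}}\|\nabla F\|\big].$$

The right side tends to zero, because $F$ and $\nabla F$ are bounded in $L^2(\gamma)$.

By (G3), every subsequence has a further subsequence along which $u$ converges in probability to a constant. Along it, $y\to y_0$ for some $y_0\in[0,\infty]$. Now $\rho=y\exp(F_K)$, and $F_K\Rightarrow\mathcal N(0,v)$ by Lemma 3. Since $\rho$ is uniformly integrable with mean one, we must have $y_0e^{v/2}=1$. The limit does not depend on the subsequence, and $\gamma(F_K\ne F)\to0$. ∎

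#### A.3.4 Proof of (ii) and (iii)

Lemmas 3 and 4 give

$$d_{TV}(P,G_*)\to\tfrac12\mathbb E\big|e^{F_\infty-v/2}-1\big|=\Psi(v).$$

Let $G$ be any sequence of centred Gaussian laws. After passing to a subsequence, there are two possibilities.

First, suppose that $d_{TV}(G,\gamma)\to1$. There are then sets $A$ with $\gamma(A)\to0$ and $G(A)\to1$. Uniform integrability of $\rho$ gives $P(A)\to0$, so $d_{TV}(P,G)\to1$.

Second, suppose that $d_{TV}(G,\gamma)$ stays away from $1$. By (G1), the log-density $L$ of $G$ satisfies the assumptions of Lemma 3 along a further subsequence, and $e^L$ is uniformly integrable. Therefore

$$d_{TV}(P,G)\to\tfrac12\mathbb E\big|e^{F_\infty-v/2}-e^{L_\infty}\big|.\tag{17}$$

The variable $e^{L_\infty}$ has mean one and is independent of $F_\infty$. By Jensen's inequality, the limit (17) is at least $\Psi(v)$. This proves (iii).

For (ii), take $G=G_T$, which corresponds to $B=B_\omega$. If $v'=\infty$, then (G1) puts us in the first case, and the distance tends to $1$. If $v'<\infty$, then $L_\infty\sim\mathcal N(-v'/2,v')$. In that case (17) is the distance between the laws $\mathcal N((\sqrt v,0),I)$ and $\mathcal N((0,\sqrt{v'}),I)$ on $\mathbb R^2$. This distance equals $\Psi(v+v')$.

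### A.4 The case $v=\infty$

We show that $\inf_Gd_{TV}(P,G)\to1$, which proves both (ii) and (iii). The test uses the rotation invariance of a pair of independent, identically distributed, centred Gaussian elements.

For two functions $e$ and $e'$, put

$$J=\int(e+ie')^4$$

if both belong to $L^4$, and put $J=0$ otherwise. Rotating the pair $(e,e')$ by an angle $\theta$ multiplies $J$ by $\exp(4i\theta)$. It also preserves $G\otimes G$ for every centred Gaussian law $G$. Hence, for $0<\delta<\pi$,

$$(G\otimes G)\big(J\ne0,\ |\arg J|<\delta\big)\le\delta/\pi.\tag{18}$$

Now draw $(e,e')$ from $P\otimes P$, using two independent designs. Primes refer to the second design, and we put $\Delta=\hat s-\hat s'$. Given the designs, $\zeta=e+ie'$ is a complex Gaussian field with

$$\mathbb E\,\zeta(x)^2=\Delta(x),\qquad\mathbb E\,\zeta(x)\overline{\zeta(y)}=(\hat c+\hat c')(x,y).$$

Its fourth power has the Wick expansion $\zeta^4={:}\zeta^4{:}+6\Delta\,{:}\zeta^2{:}+3\Delta^2$. The conditional mean of $J$ is therefore $3\|\Delta\|_2^2$. Its conditional variance is

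$$24\iint(\hat c+\hat c')^4+72\iint\Delta(x)\Delta(y)(\hat c+\hat c')^2.\tag{19}$$

By Lemma 1(c), $\Delta$ differs from $\sum_iA_2(Y_i'-Y_i)$ by $o_{\mathbb P}(\sqrt M)$ in $L^2(\omega)$. We apply (14) to this sum. By (9), both the bound $\ell$ on its summands and the norm of its covariance operator tend to zero. The trace of that operator is

$$2M-2\|A_2\Lambda\|_2^2/n=2M+O(\epsilon^2).$$

Hence $\|\Delta\|_2^2/M\to2$ in probability. By (8), (10) and Lemma 1(a), the variance (19) is then $O_{\mathbb P}(M)$. Since $M\to\infty$, we conclude that $J/M\to6$ in probability.

The event in (18) thus has probability tending to one under $P\otimes P$, for every fixed $\delta$. It follows that $d_{TV}(P\otimes P,G\otimes G)\to1$, uniformly in $G$. Finally,

$$\big(1-d_{TV}(P,G)\big)^2\le1-d_{TV}(P\otimes P,G\otimes G),$$

and Theorem 1 is proved. ∎

## B Proof of Proposition 3

We keep the notation of Appendix A. Under $\mathcal N(0,R_\xi)$, the variable $\|e\|_2^2$ is a weighted sum of independent $\chi^2_1$ variables. The weights are the eigenvalues of $\Lambda^{1/2}R_\xi\Lambda^{1/2}$. Put

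$$\varsigma^2=2\|\Lambda\|_{HS}^2\sim2\sum_pw_p^2\asymp D_T,$$

which tends to infinity. Whenever $\|R_\xi-I\|\to0$, Lindeberg's theorem shows that $(\|e\|_2^2-\operatorname{tr}\Lambda R_\xi)/\varsigma$ is asymptotically standard normal. This applies to $G_T$, and in probability to $G_{\mathbf X}$. It remains to compare the two centrings.

For the idealized law, put $\delta_T=\operatorname{tr}\big(\Lambda(I-R_\omega)\big)/\varsigma$. Since $0\preceq B_\omega\preceq2\epsilon I$, we have

$$\varsigma\delta_T\sim\operatorname{tr}\Lambda B_\omega\sim\langle\Lambda,A_2^*s\rangle.$$

Inserting $R_\omega^{\otimes2}$ in the last inner product changes it by at most $C\epsilon\|\Lambda\|_{HS}\|A_2^*s\|_{HS}=o(D_T^2/n)$. The new value is $n^{-1}\int g_Tq\,d\mu$. By (6),

$$\delta_T\asymp D_T^{3/2}/n .$$

For the true law, Efron–Stein, (12) and (7) give

$$\operatorname{var}(\operatorname{tr}\Lambda\hat R)\le\mathbb E\int\Big(\int\check c(x,y)^2\,d\omega(x)\Big)^2d\omega(y)\le C\epsilon\,\varsigma^2 .$$

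By Lemma 1(b), $|\operatorname{tr}\Lambda(\mathbb E\hat R-I)|=o(\varsigma\sqrt{1+M})$. By (11) and Proposition 2, $\sqrt M=O(\delta_T)$. Therefore

$$\frac{\operatorname{tr}\Lambda\hat R-\operatorname{tr}\Lambda R_\omega}{\varsigma}=\delta_T+o_{\mathbb P}(1+\delta_T).$$

The probability in Proposition 3 thus equals $\Phi\big(\Phi^{-1}(1-\alpha)-\delta_T\big)+o(1)$, and both statements follow. ∎
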